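# Certainty equivalence control with forcing for analytic families of decentralized Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the adaptive control of a finite, partially observed Markov chain by several stations that have different information. The transition law is real-analytic in an unknown parameter and satisfies a positivity condition, and the reward is a function of the controls and observations. No identifiability or gap condition is imposed. Suppose first that all stations see the reward and a renewal signal. Then, for any unbounded nondecreasing $f$, certainty equivalence control with forcing fixed *a priori* has *learning loss* $O(f(n)\log n)$ at almost every parameter and $O(\sqrt n)$ at every parameter, without communication. In this class $f$ cannot be removed and the exponent $1/2$ cannot be lowered. If there is no renewal signal, but the stations may pool their records $O(\log n)$ times, the loss is $O((\log n)^{5+\delta})$ almost everywhere, for all $\delta>0$, and $O(\sqrt{n\log n})$ everywhere. The constants depend on the parameter, and computation is not restricted.

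**Keywords:** Stochastic adaptive control; forcing; learning loss; decentralized control; partial observations.

## 1. Introduction

A controller that acts on its current estimate of a system may stop receiving the data that would correct that estimate. Agrawal and Teneketzis [1] showed that very little forcing repairs this. For bandits and for fully observed finite Markov chains, a schedule of experiments fixed in advance gives a *learning loss* of $O((\log n)^{1+\delta})$. This is close to the logarithmic loss of the best on-line schemes [4,8,11]. Their argument treats control laws as arms, and it needs finitely many of them, with a gap between the best and the rest.

Both properties fail under partial observation. The optimal strategy may use an unbounded past, and it may change under arbitrarily small changes of the parameter. With several stations there is a further difficulty: no belief on the state space is common to them, so the usual optimality equation is unavailable (see [3] for the model). One may therefore ask whether the conclusion of [1] is peculiar to finite sets of control laws. It cannot hold for all systems, since linear-quadratic control has loss of order $\sqrt n$ [19].

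For a single station with partial observations, bounds of order $n^{2/3}$ [21] and $\sqrt n$ [17,18] are known, up to logarithms, under rank conditions. Logarithmic or nearly logarithmic bounds are known for finite parameter sets [9], and for uncontrolled restless bandits by means of a finite partition of their information states [20]. For several stations, results include nearly logarithmic or logarithmic bounds for bandits [5,16] and square-root bounds for some linear systems [2]. Many of these results have explicit finite-time constants, which ours do not.

In this paper we show that, for analytic models with finite control and observation sets and a positivity condition, the amount of forcing used in [1] remains sufficient under decentralization. The reason is that such a model is a countable union of *pieces* within which learning and control do not conflict. On each piece, the optimal strategies themselves reveal everything needed to choose among them. Forcing serves only to select the piece.

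Several ingredients come from earlier work. The forcing schedule and the use of recurrence cycles are from [1]. The comparison of parameters that agree in closed loop goes back to Kumar and Becker [10]. Liu [14] estimates only the visible part of the parameter in linear-quadratic problems, under a hypothesis ensuring that this suffices. Testing countably many closed hypotheses in a fixed order is as in Dembo and Peres [6]. Our doubling argument was suggested by the dyadic estimates associated with the Maxwell–Woodroofe condition [15].

Section 2 formulates the problem. Section 3 treats stations that share a renewal signal and do not communicate, and gives lower bounds. Section 4 treats systems without renewals, where records are occasionally pooled.

## 2. The decentralized control problem

The state, control and observation sets $\mathcal X,\mathcal U,\mathcal Y$ are finite, and $\Theta\subset\mathbb R^d$ is open and connected. In state $x$, the control $u$ produces observation $y$ and next state $x'$ with probability $M_{uy}(x,x';\theta)$. The reward is $r(u,y)\in[0,1]$, and $J_n$ is the sum of the first $n$ rewards. The initial distribution is arbitrary. Throughout we assume:

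**(A)** The entries of $M_{uy}$ are real-analytic in $\theta$. Each column of each $M_{uy}$ is either identically zero or strictly positive on all of $\Theta$.

This holds, for example, for positive transition probabilities followed by an observation channel with a fixed zero pattern.

A *letter* is a pair $a=(u,y)$ with $M_a\ne0$. For a word $w$ of letters, $M_w$ is the corresponding matrix product. On a compact parameter set the nonzero entries are at least some $\kappa>0$. Hence, for all distributions $b,b'$ on $\mathcal X$,

$$bM_a\ge\kappa\, b'M_a .\tag{2.1}$$

A *strategy* $\sigma$ maps finite strings of observations to controls. The information pattern is described by a set $\Sigma$ of strategies, for which we assume throughout:

**(S1)** $\Sigma$ contains the constant strategies and is closed, hence compact, in the product topology.

**(S2)** If $\sigma\in\Sigma$ and $y\in\mathcal Y$, then the continuation $\sigma^y:=\sigma(y\,\cdot)$ is in $\Sigma$.

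**(S3)** Following one member of $\Sigma$ for a fixed number of steps, and then starting another, gives a member of $\Sigma$.

The main example is a team in which each station sees a function of $y$ and chooses one component of $u$ from what it has seen. Delayed sharing, time-varying finite-memory control, open-loop control and centralized control are also covered.

Let $W_m(b,\sigma)$ be the expectation of $J_m$ from the initial distribution $b$, and put $V_m:=\max_{b,\sigma}W_m(b,\sigma)$.

**Lemma 2.1.** *The limit $\rho(\theta):=\lim V_m/m$ exists and is continuous, and*

$$m\rho\le V_m\le m\rho+1/\kappa .\tag{2.2}$$

*For each $m$, some $\sigma\in\Sigma$ has $W_m(b,\sigma)\ge V_m-1/\kappa$ for all $b$. Moreover, for all $\sigma\in\Sigma$ and all $b,b'$,*

$$m\rho-W_m(b,\sigma)\le\kappa^{-1}\big(m\rho-W_m(b',\sigma)+1+1/\kappa\big).\tag{2.3}$$

**Proof.** Let $u$ be the first control of $\sigma$. Then

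$$V_{m-1}+1-W_m(b,\sigma)=\sum_{y,x'}(bM_{uy})(x')\big[1-r(u,y)+V_{m-1}-W_{m-1}(x',\sigma^y)\big].$$

The brackets are nonnegative by (S2). By (2.1), changing $b$ multiplies the left side by at most $1/\kappa$. At a maximizing pair $(b,\sigma)$ the left side lies in $[0,1]$, which gives the second assertion.

Now (S2) makes $V_m$ subadditive, and (S3) makes $V_m-1/\kappa$ superadditive. This proves (2.2), hence locally uniform convergence and continuity. Finally, (2.3) follows from the same comparison and from $m\rho\le V_{m-1}+1\le m\rho+1+1/\kappa$. $\square$

The *loss* of an adaptive scheme is

$$L_n(\theta):=n\rho(\theta)-\mathrm E_\theta J_n .$$

Up to a constant, this is the shortfall relative to the best $n$-step strategy in $\Sigma$ for known $\theta$.

### 2.1. Charts and pieces

Let $\mathcal F$ be a countable family of analytic functions on $\Theta$. Two parameters are *equivalent* if all members of $\mathcal F$ agree at them. A *chart* is an analytic map from an open box, of any dimension, into $\Theta$. Composition with a chart gives another model satisfying (A), so we regard the points of the box as parameters.

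**Lemma 2.2.** *There is a countable family of charts with the following properties.*

*(i) Every $\theta$ is equivalent to a point $\xi$ of one of the charts such that the following holds for each $\mathcal G\subset\mathcal F$. A change of coordinates near $\xi$ gives a chart of the family whose first $v$ coordinates $z=(z_1,\dots,z_v)$ are members of $\mathcal G$, and on which every member of $\mathcal G$ depends on $z$ alone. Here $v\ge0$.*

*(ii) The parameters equivalent to points of a null subset of a chart form a null subset of $\Theta$.*

**Proof.** Call a point of a chart *regular* if every finite subfamily of $\mathcal F$ has there the largest Jacobian rank that it attains on the chart.

We first show, by induction on $d$, that the regular points of countably many charts cover any open set. Cover the set by countably many boxes. A nonregular point of a box is a zero of one of countably many Jacobian minors that are not identically zero. At such a point, some partial derivative $g$ of that minor, possibly of order zero, has $g=0$ and $\nabla g\ne0$. The hypersurface $\{g=0,\nabla g\ne0\}$ is covered by countably many charts of dimension $d-1$, to which the induction hypothesis applies.

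Next, take a regular point and a subfamily $\mathcal G$. Choose members of $\mathcal G$ whose gradients there are a basis for the span of the gradients of $\mathcal G$. Complete them, using old coordinates, to a coordinate system that maps a neighbourhood onto a box. Adjoining another member of $\mathcal G$ to the chosen ones does not raise the rank at the point, and hence raises it nowhere. So on the box that member depends only on the chosen coordinates. There are countably many such coordinate systems, and countably many neighbourhoods suffice for each.

Apply this construction with $\mathcal G=\mathcal F$, and freeze the added coordinates at the centre of the box. Every $\theta$ is then equivalent to a regular point of a chart of dimension at most $e$, the largest rank of $\mathcal F$ on $\Theta$. A second application, without freezing, gives (i).

For (ii), choose $G=(F_1,\dots,F_e)$ from $\mathcal F$ with rank $e$ somewhere. Since $\Theta$ is connected, $G$ has rank $e$ almost everywhere, so its inverse images of null sets are null. A null subset of a chart of dimension at most $e$ has a null image under $G$. Equivalent points have the same image, and (ii) follows. $\square$

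In Sections 3 and 4 we define nonempty *pieces* $E_1,E_2,\dots$. Each is relatively compact in a chart, and every parameter is equivalent to a point of one of them. Let $f_1,f_2,\dots$ be continuous functions that all agree at two parameters exactly when these are equivalent.

Given estimates of $f_1,\dots,f_k$, the *selection rule* returns the first piece containing a point whose values are all within $2/k$ of the estimates. It returns $E_1$ if there is no such piece.

**Lemma 2.3.** *Fix $\theta$. Let $E$ be the first piece whose closure contains a point $\theta^\circ$ equivalent to $\theta$. For all large $k$, the rule returns $E$ whenever all the estimates are within $1/k$ of the truth.*

**Proof.** By continuity $E$ qualifies. By compactness, each of the finitely many earlier pieces is separated from $\theta$ by a positive distance in finitely many of the $f_i$. $\square$

Both schemes run in epochs $i=1,2,\dots$, and we write $N_i:=2^{2^i}$.

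## 3. Teams with a public renewal signal

In this section we also assume:

**(R)** All stations see a *public signal*, which is a function of $y$ and determines the reward. Certain values of the signal, called *renewals*, imply that the next state is a fixed state $x_0$. A renewal is possible under every control.

Renewals divide time into cycles. A *public scheme* chooses a member of $\Sigma$ for each cycle as a deterministic function of the past public signals. Every station can compute this choice, so no communication is needed.

Let $\pi_\sigma(w;\theta)$ be the probability that a cycle run with $\sigma$ has public record $w$. Write $|w|$ for its length and $r(w)$ for its total reward, and put

$$\rho_\sigma:=\frac{\sum_w\pi_\sigma(w)r(w)}{\sum_w\pi_\sigma(w)|w|},\qquad \bar\rho:=\max_{\sigma\in\Sigma}\rho_\sigma .$$

The function $\pi_\sigma(w;\cdot)$ depends only on the first $|w|$ steps of $\sigma$. These functions therefore form a countable analytic family, which we take as $\mathcal F$ and enumerate as $f_1,f_2,\dots$.

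On compact sets, the first two derivatives of $\pi_\sigma(w)$ are bounded by $C|w|^2\pi_\sigma(w)$. Also, each step is a renewal with probability at least $\kappa$. Hence $\rho_\sigma(\theta)$ is jointly continuous, and its first two derivatives are locally bounded uniformly in $\sigma$.

Suppose that $\sigma_l$ is used in the $l$th cycle. The initial segment and the overshoot at time $n$ have bounded means, so Wald's identity gives

$$n\bar\rho-\mathrm EJ_n=\mathrm E\sum_{l\text{ begun by time }n}(\bar\rho-\rho_{\sigma_l})\sum_w\pi_{\sigma_l}(w)|w|+O(1).$$

By (S2) this applies to any member of $\Sigma$, and so $\rho\le\bar\rho$. For a public scheme it follows that

$$L_n\le C+C\sum_{l\le n}\mathrm E(\bar\rho-\rho_{\sigma_l}).\tag{3.1}$$

### 3.1. The adaptive control scheme

A piece is specified by a chart, a closed box $B$ with rational corners inside it, and records $w_1,\dots,w_v$. It consists of the $\theta\in B$ at which some maximizer $\sigma_\theta$ of $\rho_\sigma(\theta)$ satisfies, throughout the chart,

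$$\pi_{\sigma_\theta}(w_l)=z_l\quad(1\le l\le v),\qquad \pi_{\sigma_\theta}(w)\text{ depends on }z\text{ alone for every }w.\tag{3.2}$$

These conditions are closed in $\sigma$, so the pieces are compact. Apply Lemma 2.2(i) with $\mathcal G=\{\pi_\sigma(w)\}_w$ for a maximizing $\sigma$. It shows that every parameter is equivalent to a point of a piece.

Let $f\ge1$ be nondecreasing and unbounded, and put $k_i:=\min\{i,\lceil f(N_{i-1})^{1/4}\rceil\}$. Epoch $i$ has two parts.

*Forcing.* For each of the first $k_i$ functions $\pi_\sigma(w)$, use $\sigma$ for $k_i^32^i$ cycles and record the frequency of $w$. Apply the selection rule to obtain a piece $E$.

*Certainty equivalence.* In stage $j=0,\dots,2^i-1$, use $\sigma_{\hat\theta}$ for $2^j$ cycles. For $j=0$, the point $\hat\theta\in E$ is arbitrary. For $j\ge1$, it is a point of $E$ whose $z$ is nearest to the frequencies of $w_1,\dots,w_v$ in stage $j-1$.

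**Theorem 3.1.** *Under (A), (S1)–(S3) and (R), this public scheme has*

$$L_n(\theta)\le O(f(n)\log n)\ \text{ for almost every }\theta,\qquad L_n(\theta)\le O(\sqrt n)\ \text{ for every }\theta .$$

**Proof.** Let $E$ and $\theta^\circ$ be as in Lemma 2.3. The laws of the cycle records are the same at $\theta$ and $\theta^\circ$, so we may work at $\theta^\circ\in E$.

Given $\hat\theta\in E$, put $\mu:=(z(\hat\theta)-z(\theta^\circ),0)$ and $g:=\rho_{\sigma_{\hat\theta}}-\rho_{\sigma_{\theta^\circ}}$. By (3.2), $g(\theta^\circ+\mu)=g(\hat\theta)\ge0$. Therefore

$$\bar\rho(\theta^\circ)-\rho_{\sigma_{\hat\theta}}(\theta^\circ)=-g(\theta^\circ)\le C|\mu|.\tag{3.3}$$

Locally in the chart, $\bar\rho$ plus a multiple of $|\theta|^2$ is convex. By Alexandrov's theorem [7, Section 6.4], it has a second-order expansion at almost every point. By Lemma 2.2(ii), $\theta^\circ$ is such a point for almost every $\theta$.

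In that case the nonnegative function $\bar\rho-\rho_{\sigma_{\theta^\circ}}$, which vanishes at $\theta^\circ$, is at most $C|\lambda|^2$ at $\theta^\circ+\lambda$. This function dominates $g$. So, for small $\mu$,

$$-g(\theta^\circ)\le g(\theta^\circ+2\mu)-2g(\theta^\circ+\mu)+C|\mu|^2\le C'|\mu|^2.\tag{3.4}$$

For the remaining $\mu$, the last bound holds after enlarging $C'$.

By (3.2), the frequencies in any stage are unbiased for $z(\theta^\circ)$, whichever $\hat\theta\in E$ is in use. Hence $\mathrm E|\mu|^2\le C2^{-j}$ in stage $j$. That stage contributes $O(2^{j/2})$ to (3.1) by (3.3), and $O(1)$ when (3.4) holds.

By Hoeffding's inequality and Lemma 2.3, for large $i$ a piece other than $E$ is selected with probability at most $2k_i\exp(-2k_i2^i)\le1/N_i$. This costs $O(1)$ per epoch.

Finally, if cycle $n$ lies in epoch $i\ge2$, then $N_{i-1}\le n$ and $2^i\le2\log_2n$. The first $n$ cycles thus include at most $2k_i^42^i$ forced ones, which is both $O(f(n)\log n)$ and $O(\sqrt n)$. They meet $O(\log n)$ stages, and the sum of $2^{j/2}$ over these stages is $O(\sqrt n)$. $\square$

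### 3.2. Lower bounds

The next result applies to all schemes, including those that choose their experiments on-line.

**Theorem 3.2.** *Consider one-parameter, single-station models satisfying (A) and (R), started at $x_0$.*

*(i) For each $\gamma<1/2$, there is such a model in which no scheme has $L_n(\theta)\le O(n^\gamma)$ for every $\theta$.*

*(ii) There is such a model in which no scheme has $L_n(\theta)\le O(\log n)$ for almost every $\theta$.*

**Proof.** We use the inequality $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [12, Theorem 14.2].

Take $\Theta=(0,1)$ and $\mathcal U=\{0,1\}$. Independently at each step, one of the following happens.

- With probability $1/2$, a Bernoulli reward is paid and observed, and the state is reset to zero. This is a renewal.
- Otherwise the reward is zero, and a digit $D$, uniform on $\{1/4,3/4\}$, is observed.

Controls do not affect the state. Up to $O(1)$, the loss is therefore the sum of the one-step shortfalls in conditional mean reward. Let $w=d_0d_1\dots$ list the digits since the last renewal, the most recent first.

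(i) The state is a bit $x$. At a digit step it is kept with probability $\beta<1/2$, and is otherwise redrawn with mean $D$. At a renewal the mean reward is $\theta$ under $u=0$ and $(1+2x)/4$ under $u=1$. Given $w$, the latter has mean

$$g(w)=\tfrac14+\tfrac12(1-\beta)\sum_i\beta^id_i.$$

The values of $g$ on infinite sequences form a Cantor set. Suppose that the loss is $O(n^\gamma)$ at each of its points. Since $L_n$ is continuous, Baire's theorem gives a uniform bound $Kn^\gamma$ on all sequences with some fixed prefix.

Extend this prefix to a word $w$ of large length $j$. The bound holds at $\theta_0=g(w)+\beta^j/8$ and at $\theta_1=g(w)+3\beta^j/8$. The number $g(w,3/4)$ lies between them, at distance at least $c\beta^j$ from each. At each time after $j+2$, the current word is $(w,3/4)$ with probability $4^{-j}/8$.

Take $n=\lceil\beta^{-2j}\rceil$. Given the digits and renewal times, the divergence between the two laws of the first $n$ steps is bounded. So at each occurrence of this word, the two probabilities of a wrong control sum to at least a positive constant. Hence

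$$L_n(\theta_0)+L_n(\theta_1)\ge cn(\beta/4)^j-C\ge c'n^{1/2-\log2/\log(1/\beta)}-C.$$

For small $\beta$ this is a contradiction.

(ii) The state has four bits, updated independently given $D$. Bits $x_1,x_2$ behave as in (i), with $\beta=1/2$. Bits $x_3,x_4$ are kept with probability $1/16$, and are otherwise redrawn with mean $1/2$. Put $\eta=1/32$. At a renewal the mean reward is $1/2$ under $u=0$. Under $u=1$ it is

$$\tfrac12+\tfrac18(1-2x_4)\big[\eta^2(1-2x_3)-(\theta-x_1)(\theta-x_2)\big].$$

Given $w$, the advantage of $u=1$ is therefore

$$A_w(\theta)=\tfrac18\,16^{-|w|}\big[\eta^216^{-|w|}-(\theta-T_w)^2\big],\qquad T_w:=\sum_i2^{-i-1}d_i .$$

Let $Z$ be the set of $\theta\in[1/4,3/4]$ with $|\theta-T_w|\ge2\eta4^{-|w|}$ for all $w$. Its measure is at least $1/2-8\eta>0$. For $\theta\in Z$ we have $A_w(\theta)\le-c\,256^{-|w|}$, while $|A_w(\theta')-A_w(\theta)|\le16^{-|w|}|\theta'-\theta|$ for all $\theta'$. By the chain rule, the divergence over $n$ steps is at most $C|\theta'-\theta|^2L_n(\theta)$.

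Suppose that the loss is $O(\log n)$ almost everywhere, and pick such a $\theta\in Z$. The $T_w$ accumulate at every point of $[1/4,3/4]$. We can thus choose $\theta'$ with logarithmic loss and with $A_w(\theta')>0$ for some $w$, so close to $\theta$ that the divergence is at most $\frac12\log n$ for large $n$.

The number of occurrences of $w$ up to time $n$ has mean $pn+O(1)$, with $p>0$, and variance $O(n)$. Let $A$ be the event that $u=1$ is used at $pn/2$ or more of them. By Chebyshev's inequality,

$$L_n(\theta)+L_n(\theta')\ge cn\big(\mathrm P_\theta(A)+\mathrm P_{\theta'}(A^c)\big)-C\ge c'\sqrt n-C,$$

a contradiction. $\square$

Thus, over this class, on-line experimentation cannot remove the extra factor that *a priori* forcing incurs.

## 4. Teams without renewals

We now drop (R). Instead, the stations may hold occasional *meetings*. At a meeting they pool their records and choose, possibly at random, a member of $\Sigma$ and the time of the next meeting. Some exchange is necessary, since the station that acts might observe nothing. By (2.2), each meeting can add at most $1/\kappa$ to the reward attainable for known $\theta$.

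Two steps of Section 3 now fail. There are no cycles to supply a countable family $\mathcal F$. Also, an optimal strategy need not forget its past, so its average reward need not be smooth in $\theta$. We deal with these in turn.

### 4.1. Stationary strategies and pieces

Let $H$ be the compact space of left-infinite strings of letters, called *pasts*. The following filter estimates are standard (cf. [13]).

**Lemma 4.1.** *On compact parameter sets, the posteriors $bM_w/(bM_w\mathbf 1)$ for any two initial distributions differ by at most $C(1-\kappa)^{|w|}$. They converge to a limit $b_h(\theta)$ as $w$ runs through the suffixes of a past $h$. This limit and its first two derivatives in $\theta$ are continuous in $(h,\theta)$. For periodic $h$ it is analytic in $\theta$.*

**Proof.** After the first letter, use logarithmic coordinates $s$ on the support of the posterior, modulo constants. The update is

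$$s\mapsto\Big(\log\sum_xe^{s(x)}M_a(x,x')\Big)_{x'}.$$

Its Jacobian in $s$ is a stochastic matrix whose rows all dominate $\kappa e^s/\sum_x e^{s(x)}$. It therefore contracts the oscillation norm by the factor $1-\kappa$. This gives the first two assertions.

The partial derivatives of the update, of each fixed positive order, are bounded. Differentiating the recursion and using the contraction bounds the $\theta$-derivatives of each order, by induction on the order, uniformly in $w$. The Arzelà–Ascoli theorem then gives the third assertion.

For periodic $h$, $b_h$ is the normalized Perron vector of a positive analytic matrix, and so is analytic. $\square$

For a letter $a=(u,y)$, define the *prediction*

$$P_{ha}(\theta)=p_\theta(y\mid h,u):=b_hM_a\mathbf 1\ge\kappa .$$

We take $\mathcal F:=\{P_h:h\text{ periodic}\}$. Periodic pasts are dense, so equivalent parameters have the same predictions, and hence the same $\rho$.

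For $\omega=(h,\sigma)\in H\times\Sigma$, let $\mathrm P^\omega_\theta$ be the law of the letters when $\sigma$ is started from $b_h(\theta)$. Write $W_m(\omega,\theta)$ for the expected reward in $m$ steps. When the letter $a=(u,y)$ occurs, $\omega$ moves to $(ha,\sigma^y)$. This defines a Feller chain $(\omega_t)$ on a compact space.

A stationary distribution $\nu$ of this chain is *optimal at $\theta$* if $\int W_1\,d\nu=\rho(\theta)$. One exists: take a weak limit of the time-averaged laws of $\omega_t$ under the strategies of Lemma 2.1. For an optimal $\nu$, the variable $D_m:=W_m(\omega,\theta)-m\rho(\theta)$ has mean zero and is at most $1/\kappa$. Hence

$$\int|D_m|\,d\nu\le2/\kappa\quad\text{for all }m.\tag{4.1}$$

This inequality takes the place of the optimality equation.

Let $S_\nu\subset H$ be the support of the law of $h$. For $\nu$-almost every $\omega$, every extension of $h$ that $\sigma$ can produce has positive probability, and so lies in $S_\nu$.

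**Lemma 4.2.** *In any chart, let $\nu$ be optimal at $\theta$, and let $\mathcal V$ be the span of $\{\nabla P_h(\theta):h\in S_\nu\}$. Then every point of $S_\nu$ is a limit of periodic pasts $h'$ with $\nabla P_{h'}(\theta)\in\mathcal V$.*

**Proof.** Let $\partial_1,\dots,\partial_q$ be the derivatives at $\theta$ along a basis of $\mathcal V^\perp$. Let letters act linearly on tuples of row vectors by

$$(b,b_1,\dots,b_q)\cdot a:=(bM_a,\ b_1M_a+b\,\partial_1M_a,\ \dots,\ b_qM_a+b\,\partial_qM_a).$$

Put $x_h:=(b_h,\partial_1b_h,\dots,\partial_qb_h)$. Then $x_h\cdot w$ consists of $b_hM_w$ and its derivatives. Let $\mathcal N_0$ be the subspace on which $b_1\mathbf 1=\dots=b_q\mathbf 1=0$.

Under $\nu$, the two-sided sequence $h\,a_1a_2\dots$ is stationary. By Poincaré's theorem it is almost surely recurrent under the shift, and almost surely all its pasts lie in $S_\nu$. Fix such a sequence. The points $ha_1$ obtained in this way are dense in $S_\nu$, so it suffices to approximate $ha_1$.

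The subspaces

$$\mathcal N_n:=\{x:\ x\cdot a_1\dots a_t\in\mathcal N_0\text{ for }0\le t\le n\}$$

decrease, so they equal a fixed $\mathcal N$ for all large $n$. We have $x_h\in\mathcal N$, because $b_hM_{a_1\dots a_t}\mathbf 1$ is a product of predictions with gradients in $\mathcal V$.

For large $n$, choose $t\ge1$ such that shifting the sequence by $t$ preserves its coordinates $-n,\dots,n$. Put $w=a_1\dots a_t$. Since $wa_1\dots a_n=a_1\dots a_{t+n}$, we get $\mathcal N\cdot w\subset\mathcal N_n=\mathcal N$. Thus $x_h\cdot w^k\in\mathcal N$ for every $k$.

It follows that each $\partial_l$ annihilates both $b_hM_w^k\mathbf 1$ and $b_hM_w^kM_{a_1}\mathbf 1$, and hence their ratio $P_{hw^ka_1}$. Letting $k\to\infty$, the periodic past $h'=\dots www\,a_1$ has $\nabla P_{h'}(\theta)\in\mathcal V$.

Finally, $hw$ and $h$ share their last $n$ letters. By induction so do $hw^k$ and $h$. Thus $h'\to ha_1$ as $n\to\infty$. $\square$

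A piece is now specified by a chart, a number $v$, a closed rational box $B$ in the chart, and an integer $K$. It consists of the $\theta\in B$ that have an optimal distribution $\nu_\theta$ such that:

**(P1)** For every $h\in S_{\nu_\theta}$, the prediction $P_h$ depends only on $z$ throughout the chart.

**(P2)** For all $\xi,\xi'\in B$, with $u$ the first control of $\sigma$,

$$\int|p_\xi(\cdot\mid h,u)-p_{\xi'}(\cdot\mid h,u)|^2\,d\nu_\theta\ge|z(\xi)-z(\xi')|^2/K .$$

Every parameter is equivalent to a point of a piece. To see this, take an optimal $\nu$ at the point given by Lemma 2.2(i), and let $\mathcal G$ consist of the periodic predictions with gradient in $\mathcal V$. Lemmas 4.1 and 4.2 give (P1), and show that $\mathcal V$ is the span of the $z$-directions.

The gradients $\nabla_zP_h$ thus span $\mathbb R^v$ as $h$ ranges over the support $S_\nu$. So the matrix $\int\sum_y\nabla_zp\,(\nabla_zp)^{\mathsf T}d\nu$ is positive definite. Taylor's formula gives (P2) on a small enough box.

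### 4.2. The cost of a small estimation error

Fix a chart and a box $B$ as above. Let $B'$ be a closed box in the chart whose interior contains $B$. For $j\ge0$ put

$$m=2^j,\qquad \ell=j+2,\qquad \tau_j=c_0\ell^{-3/2},\qquad \epsilon_j=\tau_j/\sqrt m .$$

The small constant $c_0$ will be chosen below. Until then, the constants $C$ and $\kappa$ refer to a fixed compact box around $B'$ and do not depend on $c_0$.

**Proposition 4.3.** *There are continuous functions $\Psi_j\ge1$ on $B$ with the following properties.*

*(i) For almost every $\theta\in B$, $\sum_{j\le J}\Psi_j(\theta)=O(J^{1+\delta})$ for all $\delta>0$.*

*(ii) Let $E$ be a piece with box $B$, let $\hat\theta\in E$, and let $\theta$ be in the closure of $E$. If $|z(\hat\theta)-z(\theta)|<\epsilon_j/2$, then*

$$m\rho(\theta)-\int W_m(\omega,\theta)\,d\nu_{\hat\theta}\le C\min\{\Psi_j(\theta),\,1+m\epsilon_j\}.\tag{4.2}$$

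The proof rests on three observations. The expected reward of a long block is curved in $\theta$ mainly to the extent that its sub-blocks have different gradients. Different gradients force $\rho$ to bend upward. And a bounded function cannot bend upward much on average.

**Proof.** *Step 1: likelihood ratios.* Let $|\lambda|\le2\epsilon_j$, so that $m\ell|\lambda|^2\le1$. Let $\Lambda=\Lambda(\lambda)$ be the likelihood ratio of $\mathrm P^\omega_{\theta+\lambda}$ to $\mathrm P^\omega_\theta$ over at most $m$ steps. Put $\Lambda^{(2)}:=\Lambda-1-\lambda\cdot\nabla\Lambda(0)$. Under $\mathrm P^\omega_\theta$,

$$\|\Lambda\|_{2\ell}\le C,\qquad\|\Lambda-1\|_\ell\le C|\lambda|\sqrt{m\ell},\qquad\|\Lambda^{(2)}\|_\ell\le C|\lambda|^2m\ell .\tag{4.3}$$

Indeed, each factor of $\Lambda$ is $1+x\le e^x$, where $x$ has conditional mean zero and $|x|\le C|\lambda|$. Hoeffding's lemma gives $\mathrm E\Lambda^{2\ell}\le\exp(Cm\ell^2|\lambda|^2)$, which is the first bound.

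Next let $Z(s):=\frac d{ds}\log\Lambda(s\lambda)$. Then $|Z'|\le Cm|\lambda|^2$, and $\|Z(0)\|_{4\ell}\le C|\lambda|\sqrt{m\ell}$ by Azuma's inequality. The first two derivatives of $\Lambda(s\lambda)$ are $\Lambda Z$ and $\Lambda(Z^2+Z')$. Hölder's inequality gives the other two bounds.

We also use the following consequence of Hölder's inequality. If $|X|\le Cm^3\beta$, then

$$\mathrm E|YX|\le\|Y\|_\ell\,(\mathrm E|X|)^{1-1/\ell}(Cm^3\beta)^{1/\ell}\le C\|Y\|_\ell(\mathrm E|X|+\beta).\tag{4.4}$$

Let $\nu$ be optimal at $\theta$. Change the parameter from $\theta$ to $\theta+\lambda$ one step at a time, and write $\Lambda_t$ for the ratio over $t$ steps. The change at step $t$ alters the expected total reward by

$$\mathrm E^\nu_\theta\big[(\Lambda_t-\Lambda_{t-1})\big(r(a_t)+D_{m-t}(\omega_t)\big)\big].$$

Since $|\Lambda_t-\Lambda_{t-1}|\le C|\lambda|\Lambda_{t-1}$, the bounds (4.1), (4.3) and (4.4) yield

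$$\Big|\int W_m(\omega,\theta+\lambda)\,d\nu-m\rho(\theta)\Big|\le Cm|\lambda|.\tag{4.5}$$

*Step 2: doubling.* Write

$$W_m(\omega,\theta+\lambda)=W_m(\omega,\theta)+\lambda\cdot G_m(\omega)+R_m(\omega,\lambda),$$

where $G_m$ is the gradient at $\theta$. Direct differentiation gives $|G_m|\le Cm^2$ and $|R_m|\le Cm^3|\lambda|^2$. Define

$$\alpha_j(\nu):=\sup_{0<|\lambda|\le2\epsilon_j}\frac1{m|\lambda|^2}\int|R_m(\omega,\lambda)|\,d\nu .$$

Then $\alpha_0(\nu)\le C_0$ for a constant $C_0$. Splitting a block in two gives

$$W_{2m}(\omega,\theta+\lambda)=W_m(\omega,\theta+\lambda)+\mathrm E^\omega_\theta[\Lambda\, W_m(\omega_m,\theta+\lambda)].$$

Use $\mathrm E\Lambda=1$ and remove the terms affine in $\lambda$. For any fixed vector $g$, this leaves

$$R_{2m}(\omega,\lambda)=R_m(\omega,\lambda)+\mathrm E^\omega_\theta\Big[\Lambda R_m(\omega_m,\lambda)+(\Lambda-1)\lambda\cdot(G_m(\omega_m)-g)+\Lambda^{(2)}D_m(\omega_m)\Big].$$

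Integrate absolute values against $\nu$, which is also the law of $\omega_m$. Write $\Lambda=1+(\Lambda-1)$ in the first term of the bracket, and apply (4.1), (4.3) and (4.4). For $|g|\le Cm^2$ we obtain

$$\alpha_{j+1}(\nu)\le\alpha_j(\nu)+C\Big(\tau_j\sqrt\ell\,\alpha_j(\nu)+\sqrt{\ell/m}\int|G_m-g|\,d\nu+\ell\Big).\tag{4.6}$$

*Step 3: comparing two optimal distributions.* Let $\nu$ and $\hat\nu$ be optimal at $\theta$ and $\hat\theta$ in $B'$. Call them *matched at level $j$* if $\hat\theta=\theta+\mu+\eta$, where $|\mu|\le\epsilon_j/2$ and

$$\mathrm P^\omega_{\theta+\lambda}=\mathrm P^\omega_{\theta+\lambda+\eta}\quad\text{for }|\lambda|\le\epsilon_0,\text{ for }\nu\text{- and }\hat\nu\text{-almost all }\omega.$$

They are then matched at all lower levels, and every $\nu$ is matched with itself. By (P1), two points of a piece whose $z$-coordinates are within $\epsilon_j/2$ give a matched pair.

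Suppose that $\alpha\ge\max\{\alpha_j(\nu),\alpha_j(\hat\nu)\}$. Write "avg" for the average over $|\lambda|\le\epsilon_j$, and put

$$Q_j(\theta):=m\big(\operatorname{avg}\rho(\theta+\lambda)-\rho(\theta)\big),\qquad \beta:=1/\kappa+\tau_j^2\alpha,\qquad \Psi:=Q_j(\theta)+5\beta .$$

We claim that, for a constant $C_1$,

$$\Psi\ge\beta,\qquad\alpha_{j+1}(\hat\nu)\le\alpha+C_1\sqrt\ell\,\Psi/\tau_j,\qquad m\rho(\theta)-\int W_m(\omega,\theta)\,d\hat\nu\le C\Psi.\tag{4.7}$$

Let $g:=\int G_m\,d\nu$ and $A(\lambda):=m\rho(\theta)+\lambda\cdot g$. Applying (2.2) at $\theta+\lambda$ to the strategies drawn from $\nu$ gives

$$e(\lambda):=m\rho(\theta+\lambda)-A(\lambda)+\beta\ge0\qquad(|\lambda|\le\epsilon_j).$$

Its average is $Q_j+\beta$, which proves the first part of (4.7). These strategies earn the same at $\hat\theta$ as at $\theta+\mu$, so also $m\rho(\hat\theta)\ge A(\mu)-\beta$.

Let hats denote quantities computed at $\hat\theta$. Consider the affine function

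$$\phi_\omega(\lambda):=W_m(\omega,\hat\theta)+(\lambda-\mu)\cdot\hat G_m(\omega)-A(\lambda).$$

For $\hat\nu$-almost every $\omega$, matching gives

$$\phi_\omega(\lambda)=W_m(\omega,\theta+\lambda)-\hat R_m(\omega,\lambda-\mu)-A(\lambda).\tag{4.8}$$

Consequently,

$$\phi_\omega(\lambda)\le e(\lambda)+|\hat R_m(\omega,\lambda-\mu)|,\qquad\phi_\omega(\mu)\ge-|\hat D_m(\omega)|-\beta .$$

Any affine function $\phi$ on a ball, and any $\mu$ in the concentric ball of half the radius, satisfy

$$\sup|\phi|\le C\big(\operatorname{avg}\phi^++\phi(\mu)^-\big),$$

where $C$ depends only on the dimension. This follows by scaling and compactness, since the right side vanishes only for $\phi=0$. With (4.1) we conclude that

$$\int\sup|\phi_\omega|\,d\hat\nu\le C\big(Q_j+\beta+\tfrac94\tau_j^2\alpha+2/\kappa+\beta\big)\le C\Psi .$$

Evaluating (4.8) at $\lambda=0$ now gives the third part of (4.7).

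The gradient of $\phi_\omega$ is $\hat G_m-g$, so $\int|\hat G_m-g|\,d\hat\nu\le C\Psi/\epsilon_j$. Insert this in (4.6) for $\hat\nu$. Since $\tau_j\alpha$ and $\sqrt\ell$ are both at most $\Psi/\tau_j$, the second part of (4.7) follows.

*Step 4: averaging over the parameter.* Define continuous functions on $B'$ by $\bar\alpha_0:=C_0$ and

$$\Psi_j:=Q_j+5/\kappa+5\tau_j^2\bar\alpha_j,\qquad\bar\alpha_{j+1}:=\bar\alpha_j+C_1\sqrt\ell\,\Psi_j/\tau_j .$$

Apply (4.7) inductively to the pairs $(\nu,\nu)$ and $(\nu,\hat\nu)$. For a pair matched at level $j$, it shows that $\bar\alpha_j(\theta)$ bounds both $\alpha_j(\nu)$ and $\alpha_j(\hat\nu)$. Since an optimal $\nu$ exists at every point, $\Psi_j\ge1$ on all of $B'$. We also obtain the bound $C\Psi_j(\theta)$ in (4.2) for $\theta\in E$.

For the other bound, apply (4.5) at $\hat\theta$, then (2.2), and then (4.5) at $\theta$:

$$\int W_m(\omega,\theta)\,d\hat\nu\ge m\rho(\hat\theta)-Cm|\mu|\ge m\rho(\theta)-1/\kappa-2Cm|\mu| .$$

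Both sides of (4.2) are continuous in $\theta$, so (ii) extends to the closure of $E$.

Let $\chi\ge0$ be smooth, equal to $1$ on $B$, and supported in $B'$. Moving the average from $\rho$ to $\chi$ gives

$$\Big|\int\chi Q_j\Big|=m\Big|\int\rho(\theta)\big(\operatorname{avg}\chi(\theta+\lambda)-\chi(\theta)\big)\,d\theta\Big|\le Cm\epsilon_j^2\le C .$$

Now fix $c_0\le1/(5C_1)$. The integrals $x_j:=\int\chi\bar\alpha_j$ satisfy

$$x_{j+1}\le(1+1/\ell)x_j+C\ell^2,$$

so $x_j=O(\ell^3)$. Hence $\int\chi\Psi_j$ is bounded in $j$. It follows that $\sum_j\Psi_j/(\ell\log^2\ell)$ is finite almost everywhere on $B$, which gives (i). $\square$

### 4.3. The adaptive control scheme

Each piece has constants $j_0$ and $K_1$, to be chosen in Lemma 4.4, which depend only on its chart, $v$, $B$ and $K$. Split each piece into finitely many sets of diameter less than $\epsilon_{j_0}/4$, and use these sets as the pieces from now on.

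Enumerate the words so that the $l$th has length at most $l$. Let $f_l(\theta)$ be its stationary probability under independent uniform controls. These functions are continuous, and they are determined by the predictions. By Lemma 4.1, their ratios also determine the predictions. They may therefore be used in the selection rule.

Epoch $i$, with $N=N_i$, has two parts.

*Forcing.* Apply independent uniform controls for $i^52^i$ steps. Meet, compute the frequencies of the first $i$ words, and select a piece $E$. Let $E^N\subset E$ be a finite set whose $z$-values form a maximal $1/N$-separated subset of $z(E)$.

*Certainty equivalence.* Put $I:=\lceil K_1(\log N)^4\rceil$, and start with any $\hat\theta\in E^N$. Run stages $j=j_0,j_0+1,\dots$ until $N$ steps have been used. Stage $j$ has $I$ blocks of length $2^j$. For each block, draw $(h,\sigma)$ independently from $\nu_{\hat\theta}$ and apply $\sigma$. The draws are made at the preceding meeting. After the stage, meet and replace $\hat\theta$ by a minimizer over $E^N$ of

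$$\Xi(\xi):=\sum_{t\text{ in the stage}}\big|\mathbf 1_{Y_t}-p_\xi(\cdot\mid h_t,U_t)\big|^2 .$$

Here $\mathbf 1_y$ is the indicator vector of $y$, and $h_t$ is the drawn past followed by the earlier letters of the current block.

**Lemma 4.4.** *The constants $j_0$ and $K_1$ can be chosen so that the following holds. Suppose that the true parameter is a point $\theta^\circ$ in the closure of the selected piece. Then, from any initial distribution, with probability at least $1-C/N$ every stage $j$ uses an estimate with $|z(\hat\theta)-z(\theta^\circ)|<\epsilon_j/2$.*

**Proof.** The assertion holds in stage $j_0$ by the bound on the diameter. Suppose that it holds in a completed stage $j$. Put $m=2^j\le N$ and $T=Im$. We may regard each draw as made at the start of its block.

Fix $\xi\in E^N$, and put

$$x:=|z(\xi)-z(\theta^\circ)|,\qquad\Delta_t:=p_\xi(\cdot\mid h_t,U_t)-p_{\theta^\circ}(\cdot\mid h_t,U_t).$$

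By (P1), $|\Delta_t|\le Cx$. For $x>0$, let $X\in[0,C]$ be the sum of $|\Delta_t|^2/(mx^2)$ over one block.

Under $\mathrm P^{\nu_{\hat\theta}}_{\hat\theta}$, the mean of $X$ is at least $1/K$, by (P2) and stationarity. By (P1) and (4.3), the density of this law with respect to $\mathrm P^{\nu_{\hat\theta}}_{\theta^\circ}$ has a bounded second moment. The Cauchy–Schwarz inequality thus bounds the mean of $X$ from below under the latter law. By (2.1), its actual conditional mean, given everything before the block, is also at least a positive constant. Azuma's inequality then gives

$$\sum_t|\Delta_t|^2\ge cTx^2$$

except with probability $e^{-cI}$.

Next,

$$\Xi(\xi)-\Xi(\theta^\circ)=\sum_t|\Delta_t|^2-2\sum_t\Delta_t\cdot\big(\mathbf 1_{Y_t}-p_{\theta^\circ}(\cdot\mid h_t,U_t)\big).$$

By Lemma 4.1, the conditional means of the terms in the last sum total at most $Cx$ in absolute value over each block. Its martingale part is at most $Cx\sqrt{T\log N}$ in absolute value, except with probability $N^{-v-2}$. Writing $s:=\sqrt{\log N/T}+1/m$, we get

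$$cx^2-Cxs\le\big(\Xi(\xi)-\Xi(\theta^\circ)\big)/T\le Cx^2+Cxs .$$

For large $K_1$, this holds for all the $O(N^v)$ points of $E^N$, except with probability $CN^{-2}$. One of these points has $x\le1/N\le s$. So the minimizer has $x\le Cs$.

Since $j\le\log_2N$, we have $Cs<\epsilon_{j+1}/2$ once $K_1$ and $j_0$ are large enough. The constants here do not depend on the splitting of the pieces. A union bound over the stages finishes the proof. $\square$

**Theorem 4.5.** *Assume (A) and (S1)–(S3). Up to time $n$, the above scheme holds $O(\log n)$ meetings and forces at $O((\log n)^{1+\delta})$ instants fixed a priori. Its loss satisfies*

$$L_n(\theta)\le O\big((\log n)^{5+\delta}\big)\ \text{ for almost every }\theta,\qquad L_n(\theta)\le O\big(\sqrt{n\log n}\big)\ \text{ for every }\theta .$$

*These statements hold for all $\delta>0$.*

**Proof.** If time $n$ lies in epoch $i\ge2$, then $2^i\le2\log_2n$. Epoch $i$ has $O(2^i)$ meetings and $i^52^i$ forced steps, which gives the two counts.

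Fix $\theta$, and let $E$ and $\theta^\circ$ be as in Lemma 2.3. Constants may now depend on $\theta$.

Under uniform controls, the transition matrix of the state has a positive column, so the state is uniformly ergodic. For a word of length at most $i$, the Doob martingale of its count thus has increments at most $Ci$. The mean of the count is within $Ci$ of its stationary value. By Azuma's inequality and Lemma 2.3, for large $i$ the piece $E$ is selected except with probability $2i\exp(-ci2^i)\le1/N_i$.

Suppose that $E$ is selected. By (2.1), the law of the subsequent letters under $\theta$ is at most a constant times their law from $b_h(\theta)$, for any fixed $h$. The latter is their law under $\theta^\circ$ from $b_h(\theta^\circ)$. So Lemma 4.4 applies with a larger constant. Blocks run with a wrong piece or an inaccurate estimate therefore cost $O(1)$ per epoch in expectation.

Consider a block of stage $j$ with an accurate estimate. Apply (2.3) at $\theta$ with $b'=b_h(\theta)$, and use $W_m(\omega,\theta)=W_m(\omega,\theta^\circ)$. By Proposition 4.3(ii), the conditional expected loss of the block is at most

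$$C\min\{\Psi_j(\theta^\circ),\,1+2^j\epsilon_j\}.$$

By (2.2), cutting the block short adds at most $1/\kappa$ to this bound.

For almost every $\theta$, Lemma 2.2(ii) shows that $\theta^\circ$ satisfies Proposition 4.3(i). The blocks of epoch $i$ then cost at most

$$CI\sum_{j\le2^i+1}\Psi_j(\theta^\circ)=O\big(2^{(5+\delta)i}\big).$$

Summing over the epochs gives the first bound.

For arbitrary $\theta$, consider the epoch containing time $n$, in which $I$ has order $(\log n)^4$. A stage $j>j_0$ has begun only if $I2^{j-1}\le n$. The blocks begun so far therefore cost at most

$$CI\sum_{j\le\log_2(2n/I)}\big(1+2^{j/2}(j+2)^{-3/2}\big)=O\big(\sqrt{nI}\,(\log n)^{-3/2}\big)=O\big(\sqrt{n\log n}\big).$$

Each earlier epoch $i'$ obeys the same bound with $N_{i'}$ in place of $n$. These bounds sum to $O(\sqrt{n\log n})$. $\square$

## 5. Conclusions

For analytic finite models satisfying (A), the nearly logarithmic forcing of [1] suffices even when the strategies form a continuum, there is no gap, and the stations have different information. With a public reward and renewal signal, the rate of [1] is recovered at almost every parameter without communication, and no scheme can reduce it to $O(\log n)$ throughout the class. Without renewals, $O(\log n)$ poolings of the records give a polylogarithmic loss at almost every parameter.

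As in [1], the system itself need not be identified accurately. The coordinates that the optimal strategies do not reveal are estimated only well enough to choose a piece.

The results concern information rather than computation: the schemes presuppose the list of pieces and optimal strategies for known parameters. We do not know whether the exponent $5$ in Theorem 4.5 can be lowered to $1$, or whether a public reward alone can replace the meetings.
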